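\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathbb{S}}
\newcommand{\cA}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ea}{\epsilon_{approx}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Square-Root Regret of Barrier-Regularized Natural Policy Gradient\\ with General Function Approximation}
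\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization can find a near-optimal policy when the initial state distribution covers that policy and the Q-functions of the iterates can be fitted by regression. It has been open whether these two conditions also suffice for square-root \emph{regret}: existing methods either force random actions, which leads to regret $N^{2/3}$ in $N$ episodes, or need Bellman completeness or features that every policy excites. In this paper, we show that the two conditions suffice. We prove that an on-policy natural policy gradient (NPG) method with a log-barrier and clipping has regret $\tilde O\big((1-\gamma)^{-4}\sqrt{CN\log|\cF|}\big)$ up to a function approximation error, where $\cF$ is the class of critics and $C$ is the mismatch coefficient of the comparator. The bound has no other dependence on the numbers of states and actions. The method solves only $\tilde O((1-\gamma)^{-2})$ least-squares problems and plays only stationary policies. A lower bound shows that the dependence on $C$, $N$ and $\log|\cF|$ is optimal up to logarithms. Finally, we obtain square-root regret on a single trajectory of a uniformly mixing average-reward problem.
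\end{abstract}

\noindent\textbf{Key words.} reinforcement learning, natural policy gradient, regret, persistence of excitation

\section{Introduction}
A policy optimization method runs its current policy, fits a critic to the observed returns, and moves the policy toward the actions that the critic prefers \cite{kakade2001,schulman2017}. Since the work of Kakade and Langford \cite{kakade2002}, the theory of these methods in large Markov decision processes (MDPs) has rested on two conditions. The initial state distribution must cover the states visited by a good policy, and the function class must be rich enough to evaluate or improve the policies that are tried \cite{bagnell2003,scherrer2014,agarwal2021}.

This theory mostly concerns the policy returned at the end of training. A learner that is deployed while it trains is judged by its regret, and here much less is known. The usual way to keep the critic accurate is to insert a random action into every episode. Each such episode can lose a constant amount of reward, so even a sample complexity of $O(1/\epsilon^2)$ gives only $O(N^{2/3})$ regret in $N$ episodes. Removing the random actions raises two difficulties. An action that is bad under the current policy stops being sampled, although it may become optimal once the policy improves elsewhere. Moreover, a large policy update can lead to states on which the critic was never trained. This leaves the following question.
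\begin{center}
\emph{Do the two classical conditions suffice for $\sqrt N$ regret?}
\end{center}

In this paper, we answer it affirmatively. Our starting point is an idea of Cayci, He and Srikant \cite{cayci2021}, who studied the convergence of entropy-regularized natural policy gradient (NPG). They showed that regularization and clipping keep all action probabilities above a floor, a property called \emph{persistence of excitation}. They combined this floor with the drift of a Kullback--Leibler potential, so that only the initial distribution has to be assumed exploratory. Their floor is exponentially small in $1/\lambda$, where $\lambda$ is the regularization level, whereas $\sqrt N$ regret calls for $\lambda\approx N^{-1/2}$. We reverse the divergence in the regularizer, which makes the floor linear in $\lambda$. We then use the floor to bound the potential at each state-action pair, so that the drift argument can be restarted at every iteration.

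\subsection{Main Contributions}
Let $H=1/(1-\gamma)$ be the effective horizon, $\cF$ the class of critics, and $C$ the mismatch coefficient of the comparator policy. We prove the following.
\begin{itemize}
\setlength\itemsep{0em}
\item \textit{Linear convergence under single-policy coverage:} If the critics have on-policy mean-squared error $\epsilon$, then $\tilde O(H^2)$ iterations produce stationary policies with average suboptimality $\tilde O(H^2\sqrt{C\epsilon})$. The number of iterations is polylogarithmic in $1/\epsilon$ and independent of $C$. No coverage of the iterates is assumed (Theorem \ref{thm:conv} and Corollary \ref{cor:iter}).
\item \textit{Near-optimal regret:} With a Monte Carlo least-squares critic, the regret is $\tilde O(H^4\sqrt{CN\log|\cF|})$ up to a function approximation error (Theorem \ref{thm:regret}). No algorithm can improve the dependence on $C$, $N$ and $\log|\cF|$ by more than logarithmic factors, even with two actions (Proposition \ref{prop:lower}).
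\end{itemize}
The same drift lemma applies to average-reward MDPs without restarts. There it gives $\sqrt N$ regret for general function classes, under a mismatch condition in place of feature excitation (Theorem \ref{thm:avg}).

\subsection{Related Work}
\textit{Policy optimization with an exploratory initial distribution:} Scherrer \cite{scherrer2014} compares the classical schemes. Approximate policy iteration needs few iterations but requires coverage of all policies. Conservative policy iteration \cite{kakade2002} requires coverage of one policy but needs polynomially many iterations in $1/\epsilon$. Dynamic programming over policies \cite{bagnell2003,scherrer2014} has both advantages but uses non-stationary policies. A variance-reduced conservative method attains sample complexity $O(1/\epsilon^2)$ under policy completeness \cite{bullins2023}, which gives regret $N^{2/3}$ by exploring first and then committing. Linear rates for NPG with function approximation were proved in \cite{cayci2021,yuan2023} under concentrability conditions that involve the iterates. For tabular policy gradient with a log-barrier, regret $\tilde O(N^{5/6})$ is shown in \cite{zhang2021}. We know of no earlier $\sqrt N$ bound under the assumptions of Theorem \ref{thm:regret}.

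\textit{Square-root regret with function approximation:} Optimistic methods attain this rate under Bellman completeness and structural conditions that involve all policies \cite{xie2023,tan2025}. For contextual MDPs, it is attained with a class of transition models and a bounded number of states \cite{levy2026mdp}. In uniformly mixing MDPs, the regret $N^{3/4}$ of Politex \cite{politex} was improved to $N^{2/3}$ \cite{hao2021} and then to $\sqrt N$ \cite{wei2021,lazic2021}. The last two results assume linear features that the policies excite uniformly, which fails for tabular features as a policy becomes deterministic. The tabular case was solved by Wei et al.\ \cite{wei2020}, using log-barrier mirror descent and the multiplicative stability of its iterates.

\textit{Contextual bandits:} Absorbing a regression error into a term proportional to $1/\pi(a|s)$, as we do, is the device behind inverse gap weighting \cite{abe1999,foster2020,simchi2022}. Similar terms serve as bonuses in \cite{luo2021,levy2026}. A reference distribution replaces the number of actions in \cite{zhu2022,qin2026}. Attias et al.\ \cite{attias2026} recently proved that exponential weights on least-squares estimates is near-optimal without any bonus. Neither difficulty described above arises in a contextual bandit, because the regression target and the state distribution do not depend on the policy.

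\subsection{Notation}
Distributions are row vectors and functions are column vectors, so $dv$ is the mean of $v$ under $d$. Inequalities between vectors or matrices are entrywise. For a policy $\pi$ and a function $q$ on $\cS\times\cA$, we write $\ip{\pi}{q}(s)=\sum_a\pi(a|s)q(s,a)$ and $(d\circ\pi)(s,a)=d(s)\pi(a|s)$. We let $[x]_+=\max\{x,0\}$ and $\mathsf{clip}(x)=\max\{-1,\min\{x,1\}\}$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides logarithmic factors.

\section{System Model and Algorithms}
This section describes the learning protocol, the policy update and the critic.

\subsection{Markov Decision Processes}
The state space $\cS$ and the action space $\cA$ are finite, but their sizes will not enter the regret bounds. Taking action $a$ in state $s$ yields a random reward in $[0,1]$ with mean $r(s,a)$ and a next state drawn from $P(\cdot|s,a)$. For a stationary policy $\pi$, let $P_\pi$ be its transition matrix and $r_\pi=\ip{\pi}{r}$. Given a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$, set $H=1/(1-\gamma)$ and
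\[
\cN_\pi=\sum_{k\ge0}\gamma^kP_\pi^k,\qquad V^\pi=\cN_\pi r_\pi,\qquad Q^\pi=r+\gamma PV^\pi,\qquad d^\pi=\frac1H\,\mu\cN_\pi .
\]
Both $V^\pi$ and $Q^\pi$ take values in $[0,H]$, and $\mu\le Hd^\pi$.

\textbf{Objective:} The learner plays $N$ episodes. Each starts at step $0$ from a state drawn from $\mu$, and ends with probability $1-\gamma$ after every step. Thus an episode under $\pi$ has expected total reward $\mu V^\pi$. The learner does not know $P$, $r$ or $\mu$. Its regret against a stationary policy $\pi^*$ is
\[
\Reg(N)=N\,\mu V^{\pi^*}-\bE[\text{total reward in the $N$ episodes}].
\]
The comparator $\pi^*$ may be an optimal policy, but it need not be.

\textbf{Function approximation:} The learner has a finite class $\cF$ of functions $\cS\times\cA\to[0,H]$, with $|\cF|\ge3$. An infinite class can be replaced by a finite cover. The learner also has a reference policy $\rho$ with positive entries, such as the uniform policy or a pretrained one.

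\subsection{Barrier-Regularized NPG with Clipping}
Let $f_t$ be an estimate of $Q^{\pi_t}$ and let $\lambda_t>0$. We update the policy by
\begin{equation}\label{eq:update}
\begin{aligned}
g_t(s,a)&=f_t(s,a)+\lambda_t\frac{\rho(a|s)}{\pi_t(a|s)},\qquad
w_t(s,a)=\mathsf{clip}\Big(\frac{g_t(s,a)-\nu_t(s)}{\lambda_t}\Big),\\
\pi_{t+1}(a|s)&=\pi_t(a|s)\big(1+\eta\, w_t(s,a)\big).
\end{aligned}
\end{equation}
The baseline $\nu_t(s)$ is the smallest number for which $\ip{\pi_t}{w_t}(s)=0$. It exists because this sum decreases continuously from $1$ to $-1$ as the baseline grows. For $\eta<1$, the result is a policy with positive entries.

\begin{algorithm}[t]
\caption{Barrier-regularized NPG with clipping}\label{alg:npg}
\begin{algorithmic}
\STATE Inputs: step-size $\eta$, regularization levels $\{\lambda_t\}$, reference policy $\rho$
\STATE Initialization: $\pi_0=\rho$
\FOR{$t=0,1,\ldots$}
\STATE Run $\pi_t$ and fit a critic $f_t$ to the new data
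\STATE Define $\pi_{t+1}$ by \eqref{eq:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:npg} never enumerates the states. When $s$ is visited, $\pi_t(\cdot|s)$ is computed from the stored critics $f_0,\ldots,f_{t-1}$.

\begin{remark}[Natural gradient interpretation]
At a fixed state, $g_t$ is the gradient at $p=\pi_t$ of $\ip{p}{f_t}-\lambda_t\mathcal D_{\mathsf{KL}}(\rho\|p)$. The policy $\pi_{t+1}$ maximizes $\ip{p}{g_t}-\frac{\lambda_t}{2\eta}\chi^2(p\|\pi_t)$ over the distributions $p$ with $|p/\pi_t-1|\le\eta$. The $\chi^2$ term is the Fisher metric at $\pi_t$, and the constraint is a hard version of the ratio clipping in \cite{schulman2017}. Entropy regularization would use $\mathcal D_{\mathsf{KL}}(p\|\rho)$, and would put $\log(\rho/\pi_t)$ in place of $\rho/\pi_t$.
\end{remark}

\subsection{Monte Carlo Critic}\label{sec:critic}
Fix an integer $\ell$. In iteration $t$, the learner plays $n_t$ episodes with $\pi_t$. For each episode it draws an independent index $k$ uniformly from $\{0,\ldots,\ell-1\}$. If the episode reaches step $k$, it records $x=(s_k,a_k)$ and the total reward $y$ that the episode yields in steps $k,\ldots,k+\ell-1$. The critic $f_t$ is any minimizer over $\cF$ of the sum of $(f(x)-y)^2$ over the recorded pairs. All actions are drawn from $\pi_t$, and no importance weights are used.

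\section{Main Results}
We first bound the suboptimality of the iterates for an arbitrary sequence of critics. We then insert the Monte Carlo critic to bound the regret.

\subsection{Convergence with an Inexact Critic}
Throughout, $b\ge4$ and $\ell\ge4$ are integers, $R\ge1$, and
\begin{equation}\label{eq:params}
\eta=\frac1\ell,\qquad m=12b\ell,\qquad 10Re^{-b}\le\lambda_t\le1,\qquad 0\le f_t\le R .
\end{equation}
The parameter $b$ will be logarithmic in the target accuracy. We call $W_t=\{t,\ldots,t+m-1\}$ the \emph{window} starting at $t$.

\begin{assumption}[Distribution mismatch]\label{as:cover}
The comparator satisfies $d^{\pi^*}\circ\pi^*\le C\,(\mu\circ\rho)$.
\end{assumption}
This implies $C\ge1$ and $d^{\pi^*}\le C\mu$. For uniform $\rho$, it holds with $C=|\cA|\cdot\|d^{\pi^*}/\mu\|_\infty$, which is the coefficient of \cite{kakade2002,cayci2021} times the number of actions.

\begin{lemma}[Persistence of excitation]\label{lem:pe}
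Under \eqref{eq:params}, we have $\pi_t\ge e^{-b}\rho$ for all $t\ge0$, whatever the critics are.
\end{lemma}
\begin{proof}
Fix a state. We have $g_t\ge0$ and $\ip{\pi_t}{g_t}\le R+1$. Suppose that $\nu_t-\lambda_t>2(R+1)$. By Markov's inequality, the actions with $g_t>\nu_t-\lambda_t$ have probability less than $1/2$ under $\pi_t$. All other actions have $w_t=-1$, which contradicts $\ip{\pi_t}{w_t}=0$. Hence $\nu_t\le2R+3\le5R$.

If $\pi_t(a)\le\lambda_t\rho(a)/(5R)$, then $g_t(a)\ge5R\ge\nu_t$, and so $\pi_{t+1}(a)\ge\pi_t(a)$. Otherwise, $\pi_{t+1}(a)\ge\frac34\lambda_t\rho(a)/(5R)\ge e^{-b}\rho(a)$. Induction from $\pi_0=\rho$ completes the proof.
\end{proof}

\begin{definition}[Lyapunov function]
For $(s,a)\in\cS\times\cA$, let $\Phi_t(s,a)=\log\dfrac{\rho(a|s)}{\pi_t(a|s)}$.
\end{definition}
Up to a constant, the mean of $\Phi_t$ under $d^{\pi^*}\circ\pi^*$ is the Kullback--Leibler potential of \cite{agarwal2021,cayci2021}. We do not take this mean, because clipping destroys the linear relation between drift and advantage. Instead, we use the pointwise bound $\Phi_t\le b$ from Lemma \ref{lem:pe}.

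\begin{lemma}[Lyapunov drift]\label{lem:drift}
Assume \eqref{eq:params}. Let $q_t:\cS\times\cA\to\bR$ be any functions such that $A_t=q_t-\ip{\pi_t}{q_t}\le R$. Define the nonnegative functions
\[
\cE_t=\ip{\pi_t}{(f_t-q_t)^2},\quad D_t=\ip{\pi_t}{|g_t-\nu_t|},\quad
\zeta_t=3\lambda_t+\frac{\cE_t}{4\lambda_t},\quad \xi_t=\frac{\pi_t\,(f_t-q_t)^2}{4\lambda_t\,\rho},
\]
the first three on $\cS$ and the last on $\cS\times\cA$. Then the following hold for all $t\ge0$.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(a)] The one-step improvement $I_t=\ip{\pi_{t+1}-\pi_t}{q_t}$ satisfies $I_t\ge\eta(D_t-\zeta_t)$.
\item[(b)] At every pair, $\Phi_{t+1}-\Phi_t\le\frac76\eta$. At every pair where $A_t>D_t+\zeta_t+\xi_t$, we have $\Phi_{t+1}-\Phi_t\le-\frac78\eta$.
\item[(c)] At every pair,
\begin{equation}\label{eq:window}
\min_{u\in W_t}A_u\le\frac3m\sum_{u\in W_t}(D_u+\zeta_u+\xi_u)+Re^{-b}\,\frac{\pi_{t+m}}{\rho}.
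\end{equation}
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:conv}. Part (c) says that an action cannot keep a large advantage throughout a window, however low its probability was at the start. The bound contains the dispersion $D_u$, and part (a) shows that dispersion is repaid as improvement. Together, these facts imply that one window does at least as well as one damped step of value iteration, up to errors.

\begin{theorem}[Convergence with an inexact critic]\label{thm:conv}
Suppose that Assumption \ref{as:cover} and \eqref{eq:params} hold with $R=H$ and $\ell=\lceil Hb\rceil$. Let $M=2\ell m$, $\Delta_t=\mu V^{\pi^*}-\mu V^{\pi_t}$, and
\[
\epsilon_t=(d^{\pi_t}\circ\pi_t)(f_t-Q^{\pi_t})^2,\qquad \kappa_t=\lambda_t+\frac{C(\epsilon_t+H^2e^{-b})}{\lambda_t}.
\]
Then, for every $t\ge M$,
\begin{align}
\sum_{u=t}^{t+M-1}[\Delta_u]_+&\le113H^2b\sum_{u=t-M}^{t+M-1}\kappa_u,\label{eq:avg}\\
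\Delta_t&\le226H^2b\,\ell\max_{t-M\le u<t}\kappa_u.\label{eq:last}
\end{align}
\end{theorem}
The proof is in Appendix \ref{app:conv}. The theorem is deterministic, so the critic errors may be chosen adversarially.

\begin{corollary}[Iteration complexity]\label{cor:iter}
Suppose that $\epsilon_t\le\epsilon$ for all $t$, where $0<\epsilon\le1/C$. Take $b=\lceil\log(60H^2/\epsilon)\rceil$ and $\lambda_t=\sqrt{C\epsilon}$. Then $M=O(H^2b^3)$ and
\[
\frac1M\sum_{u=M}^{2M-1}\Delta_u=O\big(H^2b\sqrt{C\epsilon}\big),\qquad \Delta_M=O\big(H^3b^2\sqrt{C\epsilon}\big).
\]
\end{corollary}
\begin{proof}
These choices satisfy \eqref{eq:params} and give $\kappa_t\le3\sqrt{C\epsilon}$.
\end{proof}

\begin{remark}[The roles of the barrier and of clipping]
The barrier deals with actions that the policy rarely takes. Up to the squared-error term $\xi_t$, it outweighs any amount by which the critic underestimates them. Clipping deals with states that the policy rarely visits. Over $\ell$ steps, it changes the probability of a trajectory by a factor of at most $e$, so a critic trained under $\pi_t$ remains accurate under $\pi_{t+1}$. The floor $e^{-b}$ of Lemma \ref{lem:pe} is never used in a change of measure, and its reciprocal enters the bounds only through $b$.
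\end{remark}

\subsection{Regret of Barrier-Regularized NPG}
Our only condition on the function class concerns on-policy regression.

\begin{assumption}[Approximation of Q-functions]\label{as:real}
For every stationary policy $\pi$, some $f\in\cF$ satisfies $(d^\pi\circ\pi)(f-Q^\pi)^2\le\ea$.
\end{assumption}

\begin{proposition}[Critic error]\label{prop:critic}
Under Assumption \ref{as:real}, the critic of Section \ref{sec:critic} with $\ell=\lceil Hb\rceil$ satisfies
\[
\bE\,\epsilon_t\le8\ea+11H^2e^{-b}+\frac{32\ell^3\log|\cF|}{Hn_t}.
\]
\end{proposition}

Set $b=\lceil\log(60HN)\rceil$, and take $\ell$, $\eta$, $m$ and $M$ as in Theorem \ref{thm:conv}. For $i\ge0$, \emph{phase} $i$ consists of the iterations $iM\le t<(i+1)M$, and uses
\begin{equation}\label{eq:schedule}
n_t=4^i,\qquad \lambda_t=\min\{1,\sqrt{C\sigma_i}\},\qquad \sigma_i=\ea+\frac{\ell^3\log|\cF|}{H4^i}.
\end{equation}
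The algorithm stops after $N$ episodes.

\begin{theorem}[Square-root regret]\label{thm:regret}
Under Assumptions \ref{as:cover} and \ref{as:real}, Algorithm \ref{alg:npg} with the Monte Carlo critic and the schedule \eqref{eq:schedule} satisfies
\[
\Reg(N)=O\Big(H^4b^4\sqrt{CN\log|\cF|}+H^2b\,N\sqrt{C\ea}\Big).
\]
It solves $O(H^2b^4)$ least-squares problems.
\end{theorem}
Proposition \ref{prop:critic} and Theorem \ref{thm:regret} are proved in Appendix \ref{app:regret}.

\begin{remark}[Choice of the comparator]
The algorithm depends on $\pi^*$ only through $C$, so it competes with all policies that satisfy Assumption \ref{as:cover} at once. If \eqref{eq:schedule} is run with a guess $\bar C\ge1$, the same proof gives the bound with $\sqrt{\bar C}+C/\sqrt{\bar C}$ in place of $\sqrt C$. In particular, the rate $\sqrt N$ requires no knowledge of $C$.
\end{remark}

The following lower bound embeds the standard hard bandit instances \cite{auer2002,agarwal2012} in a forest.

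\begin{proposition}[Lower bound]\label{prop:lower}
Let $K\ge2$, $L\ge1$, $B\ge1$ and $N\ge32BK^L$ be integers, and let $H\ge2L$. There are a class $\cF$ with $\log|\cF|\le3BL\log N$ and a family of MDPs with $K$ actions that have the following properties. Each MDP satisfies Assumption \ref{as:cover} with uniform $\rho$, an optimal $\pi^*$ and $C=8K^L$, and Assumption \ref{as:real} with $\ea=N^{-2}$. For every algorithm, one of these MDPs has
\[
\Reg(N)\ge2^{-10}\sqrt{BK^LN}=\Omega\Big(\sqrt{\frac{CN\log|\cF|}{L\log N}}\Big).
\]
\end{proposition}
The proof is in Appendix \ref{app:regret}. Since $L\le\log_2C$, Theorem \ref{thm:regret} is tight up to logarithms and powers of $H$. The case $K=2$ shows that $\sqrt C$ is necessary even when the mismatch comes from the states and not from the number of actions.

\section{Learning from a Single Trajectory}
We now remove the restarts. The learner takes $N$ steps from an arbitrary state, and is compared with the long-run average reward of $\pi^*$.

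\begin{assumption}[Uniform mixing]\label{as:mix}
There is $\tau\ge1$ such that every stationary policy $\pi$ has a stationary distribution $\bar d^\pi$ with $\|P_\pi^k(s,\cdot)-\bar d^\pi\|_{\mathsf{TV}}\le2e^{-k/\tau}$ for all $s$ and $k$.
\end{assumption}
Define the gain $J^\pi=\bar d^\pi r_\pi$, the bias $h^\pi=\sum_{k\ge0}(P_\pi^kr_\pi-J^\pi)$, and $\bar Q^\pi=r-J^\pi+Ph^\pi$. Then $|h^\pi|\le4\tau$, $|\bar Q^\pi|\le5\tau$ and $\ip{\pi}{\bar Q^\pi}=h^\pi$. In this section, the functions in $\cF$ may take any real values.

\begin{assumption}[Mismatch and approximation]\label{as:avg}
For every stationary policy $\pi$, we have $\bar d^{\pi^*}\circ\pi^*\le C\,(\bar d^\pi\circ\rho)$, and some $f\in\cF$ satisfies $(\bar d^\pi\circ\pi)(f-\bar Q^\pi)^2\le\ea$.
\end{assumption}

Set $b=\lceil9+3\log(\tau N)\rceil$, $R=\ell=\lceil\tau b\rceil$, $\eta=1/\ell$, $m=12b\ell$ and $M=m\lceil5C\ell b\rceil$.

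\textbf{Critic:} Iteration $t$ runs $\pi_t$ for $n_t$ consecutive blocks of $2\ell$ steps. From each block, it records the state-action pair $x$ that opens the second half and the total reward $y$ of that half. The critic $f_t$ is the least-squares fit over the functions $\min\{\ell,[f+j/N]_+\}$, where $f\in\cF$ and $j\in\{0,\ldots,\ell N\}$.

\textbf{Actor:} The update is again \eqref{eq:update}. Phase $i$ consists of $M$ iterations with
\[
n_t=4^i,\qquad\lambda_t=\min\{1,\sqrt{\bar\sigma_i}\},\qquad\bar\sigma_i=\ea+\frac{\ell^2(\log|\cF|+b)}{4^i}.
\]

\begin{theorem}[Regret without restarts]\label{thm:avg}
Under Assumptions \ref{as:mix} and \ref{as:avg}, this algorithm satisfies
\[
NJ^{\pi^*}-\bE[\text{total reward in $N$ steps}]=\tilde O\Big(C^{3/2}\tau^{7/2}\sqrt{N\log|\cF|}+C\tau N\sqrt{\ea}\Big).
\]
\end{theorem}
The proof is in Appendix \ref{app:avg}.

\begin{remark}[Comparison with feature excitation]
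Neither Assumption \ref{as:avg} nor the excitation conditions of \cite{politex,wei2021,lazic2021} imply the other. Excitation allows extrapolation to unvisited states, but it is specific to linear models, and it requires even nearly deterministic policies to be informative about all actions. Our condition restricts only the states that policies visit. It holds for some finite $C$ in every ergodic MDP, and it applies to arbitrary function classes.
\end{remark}

\section{Conclusion and Future Work}
We showed that a covering initial distribution and the ability to fit on-policy Q-functions suffice for square-root regret. The regret is attained by an on-policy NPG method, and its dependence on the mismatch coefficient and on the function class is nearly optimal. The proof derives exploration from the regularizer, as in \cite{cayci2021}, and turns it into a bound on how long an advantageous action can be neglected.

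We do not claim that the powers of $H$ and $\tau$, or the factor $C^{3/2}$ in Theorem \ref{thm:avg}, are optimal. Our schedules also use an upper bound on $\ea$. Sharpening these factors and adapting to an unknown approximation error are left open.

\appendix
\section{Convergence Analysis}\label{app:conv}

\subsection{Proof of Lemma \ref{lem:drift}}
Fix a state and omit it from the notation. By the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{eq:young}
\ip{\pi_t}{|f_t-q_t|}\le\sqrt{\cE_t}\le\lambda_t+\frac{\cE_t}{4\lambda_t},
\qquad |f_t-q_t|\le\lambda_t\frac{\rho}{\pi_t}+\xi_t .
\end{equation}

(a) Write $q_t=g_t-(f_t-q_t)-\lambda_t\rho/\pi_t$. Since $\ip{\pi_t}{w_t}=0$,
\[
I_t/\eta=\ip{\pi_t}{w_t(g_t-\nu_t)}-\ip{\pi_t}{w_t(f_t-q_t)}-\lambda_t\ip{\rho}{w_t}.
\]
Every real $x$ satisfies $x\,\mathsf{clip}(x/\lambda_t)\ge|x|-\lambda_t/4$. Using this, $|w_t|\le1$ and \eqref{eq:young}, we get
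\[
I_t/\eta\ge D_t-\tfrac94\lambda_t-\frac{\cE_t}{4\lambda_t}\ge D_t-\zeta_t .
\]

(b) We have $\Phi_{t+1}-\Phi_t=-\log(1+\eta w_t)$. For $\eta\le1/4$, we have $-\log(1-\eta)\le\frac76\eta$ and $\log(1+\eta)\ge\frac78\eta$. It therefore suffices to show that $w_t(a)<1$ implies $A_t(a)\le D_t+\zeta_t+\xi_t(a)$.

If $w_t(a)<1$, then $g_t(a)<\nu_t+\lambda_t$. The second part of \eqref{eq:young} gives $q_t(a)\le g_t(a)+\xi_t(a)$, and the first part gives
\[
\nu_t\le\ip{\pi_t}{g_t}+D_t=\ip{\pi_t}{f_t}+\lambda_t+D_t\le\ip{\pi_t}{q_t}+2\lambda_t+\frac{\cE_t}{4\lambda_t}+D_t .
\]
Chaining these three inequalities proves the claim.

(c) Fix an action as well. Suppose first that at least $m/3$ indices $u\in W_t$ satisfy $A_u\le D_u+\zeta_u+\xi_u$. Averaging over them gives \eqref{eq:window}, because all terms on its right side are nonnegative. Otherwise, part (b) and Lemma \ref{lem:pe} give
\[
\Phi_{t+m}\le b+\frac m3\cdot\frac{7\eta}6-\frac{2m}3\cdot\frac{7\eta}8=b-\frac{7b}3\le-b .
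\]
Then $\pi_{t+m}/\rho\ge e^b$, so the last term of \eqref{eq:window} is at least $R\ge A_t$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}
We apply Lemma \ref{lem:drift} with $q_t=Q^{\pi_t}$. Write $V_t=V^{\pi_t}$, $V^*=V^{\pi^*}$, $P_*=P_{\pi^*}$ and $d^*=d^{\pi^*}$. Note that $\epsilon_t=d^{\pi_t}\cE_t$ and $\cE_t\le H^2$.

\textbf{Step 1: Approximate monotonicity.} The Bellman equations give $(\Id-\gamma P_{\pi_{u+1}})(V_{u+1}-V_u)=I_u$. Since $\cN_{\pi_{u+1}}\ge\Id$ and $D_u\ge0$, Lemma \ref{lem:drift}(a) yields
\[
V_{u+1}-V_u=\cN_{\pi_{u+1}}I_u\ge\eta D_u-\eta\,\cN_{\pi_{u+1}}\zeta_u .
\]
Let $U_t=\eta\sum_{u\in W_t}\cN_{\pi_{u+1}}\zeta_u$. Summing over subintervals of $W_t$, we obtain
\begin{equation}\label{eq:mono}
V_t-U_t\le V_u\le V_{t+m}+U_t\quad(u\in W_t),\qquad \eta\sum_{u\in W_t}D_u\le V_{t+m}-V_t+U_t .
\end{equation}

\textbf{Step 2: Contraction over a window.} Let
\[
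Z_t=\frac3m\sum_{u\in W_t}(\zeta_u+\xi_u)+He^{-b}\frac{\pi_{t+m}}\rho .
\]
We insert \eqref{eq:mono} into both sides of \eqref{eq:window}. Since $A_u=r+\gamma PV_u-V_u$ and $3/m\le\eta$, at every state-action pair we get
\[
r+\gamma P(V_t-U_t)-V_{t+m}-U_t\le V_{t+m}-V_t+U_t+Z_t .
\]
Now average over the action with $\pi^*$, and use $r_{\pi^*}=V^*-\gamma P_*V^*$. This gives
\begin{equation}\label{eq:contract}
V^*-V_{t+m}\le\Gamma(V^*-V_t)+Y_t,
\end{equation}
where
\[
\Gamma=\tfrac12(\Id+\gamma P_*),\qquad Y_t=U_t+\tfrac\gamma2P_*U_t+\tfrac12\ip{\pi^*}{Z_t}\ge0 .
\]

\textbf{Step 3: Change of measure.} Clipping gives $P_{\pi_{u+1}}\le(1+\eta)P_{\pi_u}$, and hence $P_{\pi_{u+1}}^k\le eP_{\pi_u}^k$ for $k\le\ell$. The terms with $k\ge\ell$ in $d^{\pi_{u+1}}$ have total mass $\gamma^\ell\le e^{-b}$. Therefore $d^{\pi_{u+1}}\cE_u\le3\epsilon_u+H^2e^{-b}$. Together with $d^*\le C\mu$, this gives
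\[
d^*\cN_{\pi_{u+1}}\zeta_u\le3H\lambda_u+\frac{CH\,d^{\pi_{u+1}}\cE_u}{4\lambda_u}\le3H\kappa_u .
\]
Let $\bar\kappa_t=\frac1m\sum_{u\in W_t}\kappa_u$. Since $m\eta=12b$, we get $d^*U_t\le36Hb\,\bar\kappa_t$.

Next, $\ip{\rho}{\xi_u}=\cE_u/(4\lambda_u)$ and $\mu\cE_u\le H\epsilon_u$. By Assumption \ref{as:cover},
\[
(d^*\circ\pi^*)(\zeta_u+\xi_u)\le3\lambda_u+\frac{CH\epsilon_u}{2\lambda_u}\le3H\kappa_u,\qquad (d^*\circ\pi^*)\frac{\pi_{t+m}}\rho\le C .
\]
As $CHe^{-b}\le\kappa_u$ for every $u$, it follows that $(d^*\circ\pi^*)Z_t\le10H\bar\kappa_t$. Finally, $\gamma d^*P_*=d^*-(1-\gamma)\mu\le d^*$. Hence, using $b\ge4$,
\begin{equation}\label{eq:Y}
d^*Y_t\le54Hb\,\bar\kappa_t+5H\bar\kappa_t\le56Hb\,\bar\kappa_t .
\end{equation}

\textbf{Step 4: Unrolling.} The matrix $\Gamma$ is nonnegative with row sums $1-\frac1{2H}$, and $\sum_{k\ge0}\mu\Gamma^k=2Hd^*$. For $u\ge M$, we apply \eqref{eq:contract} over the $2\ell$ windows that precede $u$, and use $V^*-V_{u-M}\le H$. This gives
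\begin{equation}\label{eq:unroll}
[\Delta_u]_+\le He^{-b}+\sum_{k=0}^{2\ell-1}\mu\Gamma^kY_{u-(k+1)m}.
\end{equation}
The bounds $\mu\Gamma^k\le2Hd^*$, \eqref{eq:Y} and $He^{-b}\le\kappa_{t-1}$ now give \eqref{eq:last}.

For \eqref{eq:avg}, sum \eqref{eq:unroll} over $t\le u<t+M$. Each term $\mu\Gamma^kY_v$ occurs at most once, and only for $t-M\le v<t+M-m$. Hence
\[
\sum_{u=t}^{t+M-1}[\Delta_u]_+\le MHe^{-b}+2H\sum_{v=t-M}^{t+M-m-1}d^*Y_v\le MHe^{-b}+112H^2b\sum_{u=t-M}^{t+M-1}\kappa_u ,
\]
where we used that each iteration lies in at most $m$ windows. Since $He^{-b}\le\kappa_u$, this proves \eqref{eq:avg}. \qed

\section{Proofs of the Regret Bounds}\label{app:regret}
We use the following standard fact, and include its proof for completeness.

\begin{lemma}[Least squares]\label{lem:ls}
Let $(x_j,y_j)_{j\le n}$ be i.i.d.\ with $y_j\in[0,\ell]$, and let $f^\circ(x)=\bE[y|x]$. Let $\hat f$ minimize the empirical squared loss over a finite class $\mathcal G$ of functions with values in $[0,\ell]$. Then, in the $L^2$ norm of the law of $x$,
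\[
\bE\|\hat f-f^\circ\|^2\le2\min_{f\in\mathcal G}\|f-f^\circ\|^2+\frac{16\ell^2\log|\mathcal G|}n .
\]
\end{lemma}
\begin{proof}
Let $X_j(f)=(f(x_j)-y_j)^2-(f^\circ(x_j)-y_j)^2$. Then $|X_j(f)|\le\ell^2$, $\bE X_j(f)=\|f-f^\circ\|^2$ and $\bE X_j(f)^2\le4\ell^2\|f-f^\circ\|^2$. Put $\theta=1/(8\ell^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\bE e^{-\theta X_j(f)}\le\exp(-\theta\|f-f^\circ\|^2/2)$. By independence and Jensen's inequality,
\[
\bE\max_{f\in\mathcal G}\Big(\frac n2\|f-f^\circ\|^2-\sum_jX_j(f)\Big)\le\frac{\log|\mathcal G|}\theta .
\]
The claim follows because $\bE\sum_jX_j(\hat f)\le n\min_f\|f-f^\circ\|^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:critic}}
Condition on $\pi=\pi_t$. Represent an episode with no record by a dummy point at which $y$ and all functions vanish. The $n_t$ points are then i.i.d., and the law of $x$ restricted to $\cS\times\cA$ is
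\[
\omega=\frac1\ell\sum_{k<\ell}\gamma^k(\mu P_\pi^k)\circ\pi .
\]
The measure $d^\pi\circ\pi-\frac\ell H\omega$ is nonnegative and has mass $\gamma^\ell\le e^{-b}$. By the Markov property, $|f^\circ-Q^\pi|\le H\gamma^\ell\le He^{-b}$. Consequently,
\[
\epsilon_t\le\frac{2\ell}H\|f_t-f^\circ\|^2+3H^2e^{-b},\qquad
\frac\ell H\min_{f\in\cF}\|f-f^\circ\|^2\le2\ea+2H^2e^{-b}.
\]
Lemma \ref{lem:ls} applies because $H\le\ell$, and it gives the result. \qed

\subsection{Proof of Theorem \ref{thm:regret}}
Let $i^*$ be the last phase that is started. For the analysis, we let this phase run to its end, which can only increase $\sum_tn_t[\Delta_t]_+$. If $i^*\ge1$, then phase $i^*-1$ was completed, so $M4^{i^*}\le4N$. In all cases, $4^i\le N$ for $i\le i^*$. It follows that $\lambda_t\ge N^{-1/2}\ge10He^{-b}$, so \eqref{eq:params} holds. It also follows that $H^2e^{-b}\le\ell^3\log|\cF|/(H4^i)$. Thus Proposition \ref{prop:critic} gives
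\[
\bE[\epsilon_t+H^2e^{-b}]\le44\sigma_i\qquad\text{for $t$ in phase $i$}.
\]

Fix $1\le i\le i^*$. If $C\sigma_{i-1}\le1$, then $\bE\kappa_u\le45\sqrt{C\sigma_{i-1}}$ throughout phases $i-1$ and $i$. By \eqref{eq:avg},
\[
\bE\sum_{t=iM}^{(i+1)M-1}[\Delta_t]_+=O\big(H^2bM\sqrt{C\sigma_{i-1}}\big).
\]
If $C\sigma_{i-1}>1$, the same bound holds because $\Delta_t\le H$. Phase $0$ contributes at most $H\min\{M,N\}\le H\sqrt{MN}$ to the regret.

We have $\sum_{i=1}^{i^*}M4^i\le6N$ and $\sum_{i=1}^{i^*}M2^i\le4\sqrt{MN}$. Multiplying the bound for phase $i$ by $4^i$ and summing gives
\[
\Reg(N)=O\Big(H^2b\sqrt C\Big(N\sqrt{\ea}+\sqrt{MN\ell^3\log|\cF|/H}\Big)\Big).
\]
Since $M=24b\ell^2$ and $\ell\le2Hb$, we have $M\ell^3/H=O(H^4b^6)$, which proves the regret bound. The number of iterations is at most $M(i^*+1)=O(H^2b^4)$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
\textbf{Step 1: The instances.} There are $B$ trees and one absorbing state with zero reward. The states of tree $j$ are the pairs $(j,x)$, where $x$ is a word over $\cA$ of length $|x|<L$. If $|x|<L-1$, action $a$ leads to $(j,xa)$ with zero reward. If $|x|=L-1$, action $a$ \emph{pulls the arm} $xa\in\cA^L$ and leads to the absorbing state. Its reward is Bernoulli with mean $\frac12+\delta\mathbf 1\{xa=z_j\}$, where
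\[
\delta=\tfrac1{16}\sqrt{BK^L/N}\le\tfrac14 .
\]
The instances are indexed by $z_1,\ldots,z_B\in\cA^L$. The distribution $\mu$ spreads mass $1/2$ uniformly over the roots and mass $1/4$ uniformly over all tree states, and puts mass $1/4$ on the absorbing state.

A tree has at most $2K^{L-1}$ states, so each tree state has $\mu(s)\ge1/(8BK^{L-1})$. It is visited at most once per episode, and only if the episode starts in its tree, so $d^{\pi^*}(s)\le1/B$. At the absorbing state, $d^{\pi^*}/\mu\le4$. Hence Assumption \ref{as:cover} holds with $C=8K^L$.

Every $Q^\pi$ vanishes at the absorbing state, and on the trees it has the form
\[
Q^\pi((j,x),a)=\gamma^{L-1-|x|}\Big(\tfrac12+\delta\,p_{j,|x|}\mathbf 1\{xa\text{ is a prefix of }z_j\}\Big),\qquad p_{j,k}\in[0,1].
\]
Let $\cF$ consist of these functions for all $z_1,\ldots,z_B$ and all $p_{j,k}\in\{0,\frac1N,\ldots,1\}$. Then Assumption \ref{as:real} holds with $\ea=N^{-2}$, and $\log|\cF|\le BL\log(K(N+1))\le3BL\log N$.

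\textbf{Step 2: The regret.} Fix a tree $j$ and the good arms of the other trees. Let $\bP_z$ be the law of the interaction when $z_j=z$, and let $\bP_0$ be its law when all arms of tree $j$ have mean $1/2$. Let $X$ count the episodes that start at the root of tree $j$ and last long enough to pull an arm. Let $X_z$ count those among them that pull $z$.

The variable $X$ is binomial, with the same law in all instances. Since $\gamma^{L-1}\ge1/2$, its mean is at least $N/(4B)\ge16$. By the Chernoff bound, $X\ge N/(8B)$ except with probability $e^{-2}<0.14$.

The expected number of pulls in tree $j$ is at most $N/B$. Each pull of $z$ contributes $-\frac12\log(1-4\delta^2)\le4\delta^2$ to $\mathcal D_{\mathsf{KL}}(\bP_0\|\bP_z)$. The average of this divergence over $z$ is therefore at most $4\delta^2N/(BK^L)=1/64$. The events $\{X_z>X/2\}$ are disjoint, so the Pinsker and Jensen inequalities give
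\[
\frac1{K^L}\sum_z\bP_z(X_z>X/2)\le\frac12+\sqrt{\frac1{128}}<0.59 .
\]
Thus, for uniformly random $z_j$, we have $X-X_{z_j}\ge N/(16B)$ with probability at least $1/4$. Each of these episodes loses $\delta$ in mean reward. Episodes that start outside the roots contribute nonnegative regret, because $\pi^*$ is optimal. Summing over the trees, the regret averaged over the instances is at least $\delta N/64=2^{-10}\sqrt{BK^LN}$. \qed

\section{Proof for the Single-Trajectory Setting}\label{app:avg}
\subsection{Proof of Theorem \ref{thm:avg}}
Write $J_t,h_t,\bar d_t,P_t$ for the quantities of $\pi_t$, and let $\bar d^*=\bar d^{\pi^*}$ and $\Delta_t=J^{\pi^*}-J_t$. As before, let the last phase $i^*$ run to its end. If $i^*\ge1$, then $\ell M4^{i^*}\le2N$. In all cases, $n_t\le N$. The choice of $b$ gives $e^{-b}\le N^{-3}$ and $10\ell e^{-b}\le1/N$. Since $\lambda_t\ge N^{-1/2}$, condition \eqref{eq:params} holds.

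We apply Lemma \ref{lem:drift} with $q_t=\bar Q^{\pi_t}+\ell J_t$. This is allowed because $A_t=r-J_t+Ph_t-h_t\le9\tau\le\ell$.

\textbf{Step 1: The critic.} The regression function $f^\circ=\bE[y|x]$ takes values in $[0,\ell]$, and
\[
|f^\circ-q_t|\le\sum_{k\ge\ell-1}2e^{-k/\tau}\le11\tau e^{-b}.
\]
In particular, $\cE_t\le4\ell^2$. The enlarged class has log-cardinality at most $\log|\cF|+b$. It contains a function whose squared distance from $f^\circ$ under $\bar d_t\circ\pi_t$ is at most $3(\ea+N^{-2}+121\tau^2e^{-2b})$, since truncation to $[0,\ell]$ can only reduce this distance.

Given the past at the start of a block, the state that opens its second half has a law within $2e^{-b}$ of $\bar d_t$ in total variation. The $n_t$ records can therefore be coupled with i.i.d.\ stationary records, with failure probability at most $2n_te^{-b}\le2/n_t$. By Lemma \ref{lem:ls}, $\bE[\bar d_t\cE_t]=O(\bar\sigma_i)$ in phase $i$. Mixing and clipping give
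\[
\bar d_{t+1}\cE_t\le\bar d_tP_{t+1}^\ell\cE_t+8\ell^2e^{-b}\le e\,\bar d_tP_t^\ell\cE_t+8\ell^2e^{-b}=e\,\bar d_t\cE_t+8\ell^2e^{-b}.
\]
Hence, for $t$ in a phase $i$ with $\bar\sigma_i\le1$,
\begin{equation}\label{eq:zeta}
\bE[\bar d_{t+1}\zeta_t]=O(\sqrt{\bar\sigma_i}).
\end{equation}

\textbf{Step 2: Variation of the advantages.} The Poisson equations of $\pi_u$ and $\pi_{u+1}$ give
\[
(\Id-P_{u+1})(h_{u+1}-h_u)=I_u-(J_{u+1}-J_u),\qquad J_{u+1}-J_u=\bar d_{u+1}I_u .
\]
By Lemma \ref{lem:drift}(a), both $|I_u|$ and $\eta(D_u+\zeta_u)$ are at most $I_u+2\eta\zeta_u$. Let
\[
\beta_u=\bar d_{u+1}(I_u+2\eta\zeta_u)=J_{u+1}-J_u+2\eta\,\bar d_{u+1}\zeta_u .
\]
Then $|J_{u+1}-J_u|\le\beta_u$ and $\beta_u\ge3\lambda_u/\ell$.

Iterate the first identity $\ell$ times, and use $|h_{u+1}-h_u|\le8\tau$ together with Assumption \ref{as:mix}. This shows that $h_{u+1}-h_u$ differs by a constant from a function $v_u$ with
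\[
|v_u|\le\sum_{k<\ell}P_{u+1}^k|I_u|+32\tau e^{-b}.
\]
Since $\bar d^*\le C\bar d_{u+1}$, we get $\bar d^*|v_u|\le C\ell\beta_u+32\tau e^{-b}$. Now $A_{u+1}-A_u=Pv_u-v_u-(J_{u+1}-J_u)$, and $\bar d^*$ is stationary under $\pi^*$. Therefore
\begin{equation}\label{eq:var}
(\bar d^*\circ\pi^*)|A_{u+1}-A_u|\le3C\ell\beta_u+64\tau e^{-b}.
\end{equation}

\textbf{Step 3: Contraction over a window.} We have $\Delta_t=(\bar d^*\circ\pi^*)A_t$ and
\[
A_t\le\min_{u\in W_t}A_u+\sum_{u\in W_t}|A_{u+1}-A_u| .
\]
Since $\ip{\rho}{\xi_u}\le\zeta_u$, Assumption \ref{as:avg} gives $(\bar d^*\circ\pi^*)(D_u+\zeta_u+\xi_u)\le2C\beta_u/\eta$. It also gives $(\bar d^*\circ\pi^*)(\pi_{t+m}/\rho)\le C$. By \eqref{eq:window} and \eqref{eq:var},
\[
\Delta_t\le\Big(\frac{6C}{m\eta}+3C\ell\Big)\sum_{u\in W_t}\beta_u+(C\ell+64m\tau)e^{-b}\le5C\ell\sum_{u\in W_t}\beta_u .
\]
In the last step we used $m\eta=12b$ and
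\[
(C\ell+64m\tau)e^{-b}\le9Cm\ell e^{-b}\le C\sum_{u\in W_t}\lambda_u\le C\ell\sum_{u\in W_t}\beta_u .
\]
Substituting the definition of $\beta_u$ and rearranging, we obtain
\[
\Delta_{t+m}\le\Big(1-\frac1{5C\ell}\Big)\Delta_t+2\eta\sum_{u\in W_t}\bar d_{u+1}\zeta_u .
\]
For $t$ in phase $i\ge1$, apply this over the $\lceil5C\ell b\rceil$ windows that precede $t$. They lie in phases $i-1$ and $i$. If $\bar\sigma_{i-1}\le1$, then \eqref{eq:zeta} and $\Delta_{t-M}\le1$ give
\[
\bE[\Delta_t]_+\le e^{-b}+5C\ell\cdot24b\cdot O(\sqrt{\bar\sigma_{i-1}})=O\big(C\ell b\sqrt{\bar\sigma_{i-1}}\big).
\]
If $\bar\sigma_{i-1}>1$, the same bound holds because $\Delta_t\le1$.

\textbf{Step 4: Summing over phases.} By the Poisson equation, $k$ steps of $\pi_t$ from any state have expected total reward at least $kJ_t-8\tau$. There are $O(\sqrt{MN})$ iterations within the $N$ steps, so these corrections total $O(\tau\sqrt{MN})$. Phase $0$ contributes at most $\min\{N,2\ell M\}\le\sqrt{2\ell MN}$.

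Phase $i$ has $2\ell M4^i$ steps. Moreover, $\sum_{i=1}^{i^*}\ell M4^i=O(N)$ and $\sum_{i=1}^{i^*}\ell M2^i=O(\sqrt{\ell MN})$. The regret is therefore
\[
O\Big(C\ell b\Big(N\sqrt{\ea}+\ell\sqrt{\ell MN(\log|\cF|+b)}\Big)\Big).
\]
The theorem follows from $M=O(C\ell^2b^2)$ and $\ell\le2\tau b$. \qed

\end{document}
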